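# Dissociation-Based Approximation Schemes for Weighted 2-CNF Model Counting on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic bounds on the weighted model count $Z$ of a 2-CNF formula with arbitrary signs and arbitrary rational probabilities. Suppose that the primal graph excludes a fixed minor, as planar graphs do. For every fixed $\varepsilon>0$ we compute in polynomial time a number $U$ with $Z\le U\le Z^{1-\varepsilon}$, which determines $\log Z$ up to relative error $\varepsilon$. On the same graphs we obtain an approximation scheme for minimum-cost 2-SAT, and an additive scheme for the log-partition function of binary pairwise Markov networks whose potentials may contain zeros. The algorithm measures the size of a bucket in implication chains instead of variables. Its analysis combines dissociation with Hölder's inequality. Unless P = NP, the relative guarantees fail on every subgraph-closed class in which large clique minors can be constructed in polynomial time, including subgraphs of the eight-neighbor grid.

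## 1 INTRODUCTION

Many probabilistic models contain both soft preferences and hard rules. Weighted model counting (WMC) treats the two together, by asking for the probability $Z$ that independent random variables satisfy a propositional formula (Chavira and Darwiche, 2008). Weighted formulas with two literals per clause (W2CNFs) already express every binary pairwise Markov network.

Since computing $Z$ is intractable, one looks for bounds. Mini-buckets (Dechter and Rish, 2003) and dissociation (Gatterbauer and Suciu, 2014) obtain them by simplifying the model until exact inference is cheap. Chou, Gatterbauer and Gogate (2018) extended dissociation to non-monotone W2CNFs and tested it on grids and benchmark networks. Their bounds are always valid, but the gap between them carries no guarantee. As next steps they proposed larger buckets, Hölder's inequality and MAP inference.

We ask *on which graphs the gap can be made arbitrarily small in polynomial time*. The gap has to be measured in $\log Z$, because approximating $Z$ within a constant factor would solve vertex cover, which is NP-hard on planar graphs (Garey et al., 1976).

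The standard tool on planar and minor-free graphs is the shifting technique (Baker, 1994; Eppstein, 2000; Grohe, 2003). It cuts the graph along a few breadth-first layers and solves the pieces exactly. It approximates $\log Z$ for positive potentials (Jung and Shah, 2007) and for planar two-spin systems such as the hard-core model (Goldberg et al., 2015). See also Guo and Zhang (2026) for recent work on planar spin systems. General frameworks for optimization under hard constraints rely on monotonicity or a similar condition (Khanna and Motwani, 1996; Dvořák, 2020; Mezei et al., 2023).

The shifting argument needs the damage done by a cut to be repairable near the cut. In a non-monotone formula, implications carry the damage arbitrarily far. Closing the formula under resolution shortens the implications, but creates large cliques. To our knowledge, no approximation scheme was known for non-monotone 2-CNF even on planar graphs, either for $\log Z$ or for the minimum cost of a model. For the latter problem, a factor of 2 is achievable on all graphs (Gusfield and Pitt, 1992).

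Our contributions are as follows.

1. For W2CNFs whose primal graph has no $K_h$ minor, we compute $U$ with $Z\le U\le Z^{1-1/k}$ in time $L^{O_h(k)}$, where $L$ is the input length (Theorem 15). Nothing is assumed about signs, degrees or probabilities.
2. On the same graphs, we approximate the log-partition function of binary pairwise Markov networks with zeros, up to a small additive error (Corollary 16).
3. On the same graphs, we find a model whose cost is within a factor $1+\varepsilon$ of the minimum (Theorem 17).
4. We show that results 1 and 3 fail, unless P = NP, as soon as large clique minors can be constructed efficiently (Theorem 18).

## 2 BACKGROUND

### 2.1 WEIGHTED MODEL COUNTING

A W2CNF is a conjunction $F$ of clauses with at most two literals, over a set $V$ of $n$ variables. Each literal $\ell$ has a rational probability $P(\ell)$, with $P(\ell)+P(\bar\ell)=1$. We identify partial assignments with sets of literals and write $P(S)=\prod_{\ell\in S}P(\ell)$. The weighted model count is
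$$Z(F)=\sum_{x\models F}P(x).$$

The *primal graph* joins two variables when they share a clause. A literal is *on* $W\subseteq V$ if its variable is in $W$. The formula $F[W]$ has variable set $W$ and keeps the clauses lying within $W$. We put $F-X=F[V\setminus X]$, so $Z(F)\le Z(F-X)$. Substituting a partial assignment $\beta$ gives a formula $F|\beta$ over the remaining variables.

The *backbone* of a satisfiable formula is the set of literals true in all its models. We write $N(F)$ for the probability of the backbone, and put $N(F)=0$ if $F$ is unsatisfiable. Both $Z$ and $N$ are multiplicative over formulas with disjoint variables.

### 2.2 IMPLICATIONS AND PREPROCESSING

The *implication graph* has arcs $\bar\ell\to m$ and $\bar m\to\ell$ for each clause $\ell\vee m$ (Aspvall et al., 1979). We write $\ell\Rightarrow m$, and say that $\ell$ *implies* $m$, if there is a path from $\ell$ to $m$. Paths of length zero are allowed. Thus $\ell\Rightarrow m$ iff $\bar m\Rightarrow\bar\ell$. The *closure* $\mathrm{cl}(S)$ consists of the literals implied by members of $S$.

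**Definition 1.** (Reduced formula). *A formula is reduced if every clause has two distinct variables, the all-false assignment is a model, the implication graph is acyclic, and no literal implies its own negation. We also require all probabilities to lie in $(0,1)$.*

If $F$ is reduced, then so is every $F[W]$. Every clause of a reduced formula has a negative literal, so no arc leads from a negative literal to a positive one.

**Lemma 2.** (Propagation). *Let $F$ be reduced and let $S$ be a set of literals. If $\mathrm{cl}(S)$ contains a complementary pair, then $F\wedge S$ is unsatisfiable. Otherwise, let $R$ be the set of variables not mentioned in $\mathrm{cl}(S)$. Then:*

1. *$\mathrm{cl}(S)$ satisfies every clause that mentions a variable outside $R$.*
2. *$F\wedge S$ is equivalent to $\mathrm{cl}(S)\wedge F[R]$.*
3. *$F\wedge S$ is satisfiable, and its backbone is $\mathrm{cl}(S)$.*

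*Proof.* Every model of $F\wedge S$ contains $\mathrm{cl}(S)$. If $\mathrm{cl}(S)$ falsifies one literal of a clause, it contains the other. This gives items 1 and 2. Satisfiability follows because $F[R]$ is reduced.

For a literal $\ell$ of $F[R]$, the set $\mathrm{cl}(\{\ell\})$ has no complementary pair, since $\ell\Rightarrow m$ and $\ell\Rightarrow\bar m$ would give $\ell\Rightarrow\bar\ell$. Hence $\ell$ belongs to a model of $F[R]$. So $F[R]$ has an empty backbone. ∎

**Lemma 3.** (Preprocessing). *Given a W2CNF $F_0$, we can in polynomial time either detect that $Z(F_0)=0$, or find a reduced $F$ and $\lambda\in(0,1]$ with $Z(F_0)=\lambda Z(F)$. The primal graph of $F$ is a minor of that of $F_0$.*

*Proof.* Add a unit clause for every literal of probability 1, and test satisfiability. Find the backbone with further 2-SAT tests, substitute it, and put its probability into $\lambda$.

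The strongly connected components of the remaining implication graph come in complementary pairs $S,\bar S$. Replace each pair by one variable that is true with probability $P(S)/(P(S)+P(\bar S))$, and multiply $\lambda$ by $P(S)+P(\bar S)\le1$. This contracts a connected set of the primal graph. It creates no unit clause, because the backbone is empty. Finally, discard tautologies and flip signs so that some model becomes all-false. ∎

### 2.3 GRAPHS THAT EXCLUDE A MINOR

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph it induces, with each of its adhesion sets made into a clique.

Call a graph $H$ *$a$-nearly embedded* if $H=G_0\cup G_1\cup\dots\cup G_q$ with $q\le a$, where:

- $G_0$ is embedded in a surface of Euler genus at most $a$.
- The *vortices* $G_1,\dots,G_q$ are pairwise disjoint. They correspond to disjoint discs whose interiors avoid $G_0$.
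- The vertices shared by $G_0$ and $G_i$ are the vertices $u_1,\dots,u_r$ on the boundary of the $i$-th disc, listed in order. The graph $G_i$ has a path decomposition $W_1,\dots,W_r$ with $u_j\in W_j$ and $|W_j|\le a+1$.

**Theorem 4.** (Robertson and Seymour, 2003; algorithm by Demaine et al., 2005, and Grohe et al., 2013). *For every $h$ there is an $a\ge1$ such that every $K_h$-minor-free graph has a tree decomposition with the following properties. All adhesion sets have size at most $a$, and each torso becomes $a$-nearly embedded after deleting at most $a$ vertices, called apices. For fixed $h$, the decomposition, apices and near-embeddings can be found in polynomial time.*

Planar graphs do not need this theorem. For them we take a single bag, with no apices and no vortices.

## 3 DISSOCIATION ACROSS A SET OF VARIABLES

Our upper bounds come from deleting variables. This section bounds the resulting loss. We begin with an example of how large it can be.

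**Example 5.** (A long chain). *Consider the implications $X_1\to X_2\to\dots\to X_n$. Let $P(\overline{X_1})=P(X_n)=2^{-M}$ with $M\gg n$, and let the other variables be uniform. Every model contains $\overline{X_1}$ or $X_n$, so $Z\le2^{1-M}$. Deleting any one variable raises the count to at least $2^{-n}$. Every cut therefore loses almost all of $-\log Z$.*

We will charge the loss to the following quantity.

**Definition 6.** (Coarse count). *For a W2CNF $F$ and $B\subseteq V$, let*
$$K(F,B)=\sum_{\beta}P(\beta)\,N(F|\beta),$$
*where $\beta$ ranges over the assignments of $B$.*

The coarse count pays for the literals that $\beta$ forces and ignores all other constraints. Clearly $K(F,V)=Z(F)$. Its nonzero terms are the probabilities of disjoint subcubes, each contained in the subcube of the backbone of $F$. Hence
$$K(F,B)\le N(F).\tag{1}$$

Next we dissociate the positive literal of each variable from its negative literal.

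**Definition 7.** (Demands and conflicts). *Let $F$ be reduced. Declare each of the $2n$ literals $\ell$ demanded, independently, with probability $P(\ell)$. A conflict through $B$ is a pair of demanded literals $d,e$ on different variables such that $d\Rightarrow\ell$ and $e\Rightarrow\bar\ell$ for some literal $\ell$ on $B$.*

A variable may have both of its literals demanded, or neither. That alone is not a conflict.

**Example 8.** (Conflicts). *For $X\to Y\to W$ with uniform probabilities, $Z=4/8$. The possible conflicts through $V$ are $\{X,\overline Y\}$, $\{X,\overline W\}$ and $\{Y,\overline W\}$. Of the 16 subsets of the four literals involved, 8 contain no conflict.*

The agreement in this example is not a coincidence. For implications with uniform probabilities, it reflects the classical bijection between the down-sets and antichains of a poset. Its counterpart in optimization is the passage from minimum-cost 2-SAT to vertex cover (Gusfield and Pitt, 1992). We need the following weighted form.

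**Lemma 9.** (Exact dissociation). *If $F$ is reduced, then $K(F,B)$ is the probability that there is no conflict through $B$.*

*Proof.* First suppose that the demanded literals form a random assignment $x$, with one literal per variable. We claim that $x$ has no conflict through $B$ iff $\mathrm{cl}(x|_B)\subseteq x$.

If $\ell\in x|_B$ implies some $m\notin x$, then $\ell,\bar m$ is a conflict. The two variables differ because $F$ is reduced. Conversely, let $d,e\in x$ conflict through $\ell$. By symmetry assume $\ell\in x$. Then $\ell\Rightarrow\bar e\notin x$. This proves the claim. By Lemma 2, the event $\mathrm{cl}(x|_B)\subseteq x$ has probability $K(F,B)$.

Now make the two demands of each variable $Y$ independent, one variable at a time. Condition on the demands of all other variables. If these already contain a conflict through $B$, the change has no effect.

Otherwise, at most one literal of $Y$ can create a conflict through $B$. To see this, suppose that a demanded $d$ would conflict with $\overline Y$ and a demanded $e$ with $Y$. Then $d\Rightarrow\ell\Rightarrow Y\Rightarrow\bar e$ for some $\ell$ on $B$. There are three cases:

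- If $d$ and $e$ are on different variables, they already conflict through $B$.
- If $e=d$, then $d\Rightarrow\bar d$.
- If $e=\bar d$, then $d$ and $Y$ lie on a cycle.

All three are excluded. So the conditional probability of no conflict depends on the marginal of at most one demand of $Y$, and the marginals do not change. ∎

Call sets $X_1,\dots,X_k\subseteq V$ *separated* if no literal implies literals on two different sets among them.

**Theorem 10.** (Shifting inequality). *Let $F$ be reduced, let $X_1,\dots,X_k\subseteq B$ be separated, and put $\varepsilon=1/k$. Then some $s$ satisfies*
$$Z(F-X_s)^{1-\varepsilon}\,K(F-X_s,\,B\setminus X_s)^{\varepsilon}\;\le\;Z(F)^{1-\varepsilon}.$$

*Proof.* Let $X\subseteq B'\subseteq V$. A conflict through $B'$ is witnessed by an implication path from $d$ to $\bar e$ that visits $B'$. If the path visits $X$, it witnesses a conflict through $X$. Otherwise it witnesses a conflict of $F-X$ through $B'\setminus X$.

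The absence of either kind of conflict is a decreasing event in the demands. Decreasing events of a product measure are positively correlated (Harris, 1960). Lemma 9 therefore gives
$$K(F,B')\ge K(F-X,B'\setminus X)\,K(F,X).\tag{2}$$

Conflicts through $X_s$ involve only literals that imply a literal on $X_s$. By separation, the $k$ events "no conflict through $X_s$" are independent. They all hold when there is no conflict through $B$. Hence $\prod_sK(F,X_s)\ge K(F,B)>0$, and some $s$ has $K(F,X_s)\ge K(F,B)^\varepsilon$.

Apply (2) to this $X_s$, once with $B'=V$ and once with $B'=B$. The left side of the theorem is then at most
$$\frac{Z(F)^{1-\varepsilon}K(F,B)^\varepsilon}{K(F,X_s)}\le Z(F)^{1-\varepsilon}.\qquad∎$$

### 3.1 COMPARISON WITH OBLIVIOUS BOUNDS

For a single variable $Y$ of a reduced formula, (2) yields
$$\big(P(\mathrm{cl}(\{Y\}))+P(\mathrm{cl}(\{\overline Y\}))\big)\,Z(F-Y)\le Z(F)\le Z(F-Y).$$
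The correlation step behind this is the monotone lower bound of Gatterbauer and Suciu (2014). When $Y$ occurs with both signs, the oblivious lower bound of Chou et al. (2018, Theorem 14) gives probability zero to the copies of one sign. The bound above keeps both signs. In exchange it reads the probabilities of the implied literals, so it is not oblivious in their sense.

## 4 LAYERS OF IMPLICATION CHAINS

Separated sets must be far apart in terms of implications. The regions between them can then have very large treewidth. However, a chain $Y_1\to\dots\to Y_r$ has only $r+1$ models, so a bag covered by a few chains has polynomially many relevant assignments. Measuring a bag by its number of solutions is familiar from constraint satisfaction (Grohe and Marx, 2014).

The next lemma supplies such bags. It combines the directed layering of Thorup (2004) with the treatment of surfaces and vortices by Eppstein (2000), Grohe (2003) and Dujmović et al. (2017). A single vertex counts as a directed path.

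**Lemma 11.** (Chain layering). *Let $H$ be $a$-nearly embedded, with some of its edges directed, and put $w=(6a+3)(a+1)$. For fixed $a$, we can find in polynomial time a partition of its vertices into layers $L_0,L_1,\dots$ and a tree decomposition of $H$ such that:*

1. *Two vertices that are adjacent, or lie on a common directed path, are in equal or consecutive layers.*
2. *The intersection of any bag with any layer is covered by at most $w$ directed paths lying in that layer.*

*Proof. Layers.* Form $H^+$ from $H$ by joining the two ends of every directed path. Let $L_0$ contain all vortex vertices, together with one vertex from each component of $H$ that has none. Let $L_i$ contain the vertices at distance $i$ from $L_0$ in $H^+$. Item 1 follows.

*Parents.* Give each $v\in L_{i+1}$ a parent by the first rule that applies.

- (a) If a directed path leads from $L_i$ to $v$, take the predecessor of $v$ on a shortest one.
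- (b) If a directed path leads from $v$ to $L_i$, take the successor of $v$ on a shortest one.
- (c) Otherwise, take a neighbor of $v$ in $L_i$.

By item 1, the parent is in $L_i\cup L_{i+1}$. Suppose it is in $L_{i+1}$. In case (a), it also uses rule (a), with a shorter path. In case (b), it uses either rule (a), or rule (b) with a shorter path. Following parents therefore descends through the layers, and meets each layer in at most two directed paths. All parent edges belong to $G_0$, since vertices outside $L_0$ are in no vortex.

*A surface graph.* Form $H_0$ from $G_0$ by adding the path $u_1\dots u_r$ for each vortex, and a root $\rho$ adjacent to all of $L_0\cap V(G_0)$. The Euler genus of $H_0$ is at most $3a$. Indeed, we can draw a copy of $\rho$ in each disc and merge the copies using one handle each, and the remaining edges at $\rho$ are bridges. The parent edges and the edges at $\rho$ form a spanning tree $T$ of $H_0$.

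*Bags.* Compute a cellular embedding of $H_0$ of Euler genus $g\le3a$ (Mohar, 1999). Add edges, allowing loops and parallel edges, until every face has at most three sides. The duals of the edges outside $T$ form a connected graph, so choose a spanning tree $T^*$ of it. By Euler's formula, exactly $g$ edges are used by neither tree. Call them leftover edges.

The bag of a face is the union of the paths of $T$ from $\rho$ to the vertices of that face and to the ends of the leftover edges. It consists of at most $2g+3\le6a+3$ root paths.

These bags form a tree decomposition of $H_0$ indexed by $T^*$. Every edge lies in the bag of an incident face. The root, and every vertex on a root path of a leftover edge, lies in all bags. Any other vertex $v$ lies in the bags of exactly those faces that touch the subtree $T_v$ of its descendants. A closed curve following the outline of $T_v$ visits exactly these faces. It crosses the parent edge of $v$ once, and otherwise crosses only edges dual to $T^*$. So these faces are connected in $T^*$.

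*Vortices.* Add $W_j$ to every bag whose root paths contain $u_j$, and remove $\rho$. A vortex vertex lies in $W_j$ for an interval of indices $j$, and the corresponding $u_j$ form a path of $H_0$. We thus obtain a tree decomposition of $H$.

Each root path has at most one vertex in $L_0$, so a bag has at most $w$ vertices there. In every other layer, a bag is covered by at most $2(6a+3)\le w$ directed paths. ∎

## 5 THE APPROXIMATION SCHEME

Fix a reduced formula $F$ with a $K_h$-minor-free primal graph, an integer $k\ge2$, and $\varepsilon=1/k$. Like Grohe (2003), we work upward through the decomposition of Theorem 4 and cut layers in each torso.

A new difficulty is that an implication path can pass through many bags. The same literal can then be affected by cuts at many levels, and the errors could add up. We prevent this by allowing no error on literals that are already forced.

### 5.1 SUBPROBLEMS

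Root the decomposition. For a node $t$, we use the following sets:

- $B_t$ is its bag.
- $A_t$ is its adhesion set with its parent, and is empty at the root.
- $Q_t$ is the set of its apices outside $A_t$.
- $V_t$ is the set of variables in the bags of its subtree, excluding $A_t$.

Thus $V_t$ is the disjoint union of $B_t\setminus A_t$ and the sets $V_c$ of the children $c$ of $t$. Every neighbor of $V_c$ outside $V_c$ is in $A_c$. Let $H_t$ be the torso of $B_t$ without its apices.

A *state* at $t$ is a partial assignment $\sigma$ of $A_t$. Its unassigned variables are regarded as deleted. The formula $F_{t,\sigma}$ consists of $F[V_t]$, together with the unit clause $\ell$ for each clause $\ell\vee m$ of $F$ such that $\ell$ is on $V_t$ and $\bar m\in\sigma$.

For each of the at most $3^a$ states, we compute a number $U_t(\sigma)$ satisfying
$$Z(F_{t,\sigma})\;\le\;U_t(\sigma)\;\le\;Z(F_{t,\sigma})^{1-\varepsilon}N(F_{t,\sigma})^{\varepsilon}.\tag{3}$$
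In particular, $U_t(\sigma)=0$ when $F_{t,\sigma}$ is unsatisfiable.

---

**Algorithm 1:** Upper bound at a node

**Input:** A node $t$, a state $\sigma$, and the tables $U_c$ of the children
**Output:** $U_t(\sigma)$

For each assignment $\alpha$ of $Q_t$, let $G=F_{t,\sigma}|\alpha$. If $G$ is unsatisfiable, set $U^\alpha=0$. Otherwise:

1. Let $b$ be the backbone of $G$, and $\gamma$ its part on $B_t$. Let $R$ be the set of variables of $G$ not mentioned in $b$, and put $B=R\cap B_t$.
2. For distinct $u,v\in B$, direct the edge $u\to v$ of $H_t$ if $F[R]$ has an implication path from the positive literal $u$ to the positive literal $v$ with no inner variable in $B$.
3. Apply Lemma 11 to $H_t$. For $s=1,\dots,k$, let $X_s$ contain the variables of $B$ whose layer number is congruent to $8s$ modulo $8k$.
4. For each $s$, compute
$$U^{\alpha,s}=P(\gamma)\sum_{\beta\models F[B\setminus X_s]}P(\beta)\prod_cU_c(\tau_c),\tag{4}$$
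where $\tau_c$ is the restriction of $\sigma\cup\alpha\cup\gamma\cup\beta$ to $A_c$.
5. Set $U^\alpha=\min_sU^{\alpha,s}$.

**Return** $\sum_\alpha P(\alpha)U^\alpha$.

---

Step 2 is well defined. An implication path between two variables of $B$ with no inner variable in $B$ is either a single clause, or has its interior in one set $V_c$ and both ends in $A_c$. In both cases its end variables are adjacent in $H_t$.

### 5.2 ANALYSIS

The three lemmas below concern one satisfiable formula $G$ in Algorithm 1. Since $G$ is a reduced formula plus unit clauses, Lemma 2 shows that $b$ is the closure of these units, and that
$$Z(G)=P(b)\,Z(F[R]),\qquad N(G)=P(b).\tag{5}$$

**Lemma 12.** (Separation). *The sets $X_1,\dots,X_k$ are separated in $F[R]$.*

*Proof.* Take an implication path from a literal $d$ to a literal on $B$. Let $m_1,\dots,m_j$ be its literals on $B$, in order. Their consecutive variables are adjacent in $H_t$.

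The positive $m_i$ come first, and their variables form a directed path. The variables of the negative $m_i$ form a reversed directed path, by contraposition. One edge joins the two parts. By Lemma 11, the layers of $m_1$ and $m_j$ differ by at most 3.

If $d$ is on $B$, then $m_1=d$. If $d$ is on $V_c$, then $m_1$ is on the clique $A_c\cap B$, which lies within two consecutive layers. So the layers of any two literals on $B$ implied by $d$ differ by at most 7. Layers used by different sets $X_s$ differ by at least 8. ∎

**Lemma 13.** (Factorization). *Fix $s$ and a model $\beta$ of $F[B\setminus X_s]$. Let $b_c$ be the part of $b$ on $V_c$. Let $G_c$ be $F[R\cap V_c]$ together with the unit clauses that $\beta$ creates on $R\cap V_c$. Then*
$$F[R\setminus X_s]\,|\,\beta=\bigwedge_cG_c,\qquad F_{c,\tau_c}\equiv b_c\wedge G_c.$$

*Proof.* The first identity holds because no clause joins two different sets $V_c$.

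For the second, take a literal of $b_c$. It is reached from a unit clause of $G$ by an implication path inside $b$. Consider the final segment of this path within $V_c$. Its first literal is either a unit clause of $G$, created by $\sigma\cup\alpha$, or is implied in one step by a literal of $\gamma$. In both cases it is a unit clause of $F_{c,\tau_c}$. Hence $F_{c,\tau_c}$ entails $b_c$.

The unit clauses that $\sigma\cup\alpha\cup\gamma$ creates on $V_c$ all belong to $b_c$. By Lemma 2, $b$ satisfies every binary clause of $G$ that mentions a variable of $b$. Thus $b_c$ satisfies the clauses of $F[V_c]$ that mention its variables, and contains every unit that $\beta$ creates on those variables. The remaining clauses form $G_c$. ∎

**Lemma 14.** (Evaluation). *If the children satisfy (3), the sum (4) can be computed with $(n+1)^{O_h(k)}$ arithmetic operations.*

*Proof.* The summand, including the indicator that $\beta$ is a model, is a product of factors on cliques of $H_t$. These cliques are single variables, edges, and subsets of the sets $A_c$.

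Removing the layers that define $X_s$ leaves runs of fewer than $8k$ consecutive layers. No factor involves two runs, so the sum is a product over runs. For each run, restrict the tree decomposition of Lemma 11 to the variables of $B$ in that run. Every factor fits in a bag, and every bag is covered by at most $8kw$ directed paths within the run.

Suppose that $u\to v$ is a directed edge, and $\beta$ makes $u$ true and $v$ false. Then either $\beta$ violates a clause, or some $F_{c,\tau_c}$ is unsatisfiable and $U_c(\tau_c)=0$. So in every nonzero term, $\beta$ is nondecreasing along every directed path of the run.

This leaves at most $(n+1)^{8kw}$ assignments per bag, and we can list them. The junction-tree algorithm, with its tables restricted to these assignments, computes the sum exactly. ∎

**Theorem 15.** (Approximation scheme for W2CNF). *Fix $h$. Given an integer $k\ge2$ and a W2CNF of input length $L$ whose primal graph has no $K_h$ minor, a deterministic algorithm computes in time $L^{O_h(k)}$ a rational number $U$ such that*
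$$U^{k/(k-1)}\le Z\le U.$$

*Proof.* The conclusion is equivalent to $Z\le U\le Z^{1-\varepsilon}$. This is preserved when $Z$ and $U$ are both multiplied by $\lambda\le1$. By Lemma 3, we may therefore assume that the formula is reduced. We prove (3) by induction from the leaves. At the root $N(F)=1$, so (3) gives the theorem.

Consider a satisfiable $G=F_{t,\sigma}|\alpha$, and put $F_s=F[R\setminus X_s]$. For $\Theta\in\{Z,N\}$ and $\beta\models F[B\setminus X_s]$, Lemma 13 gives
$$P(\gamma)\prod_c\Theta(F_{c,\tau_c})=P(b)\,\Theta(F_s|\beta).$$
For all other assignments $\beta$ of $B\setminus X_s$, the right side is zero.

The left inequality of (3) for the children now yields, for every $s$,
$$U^{\alpha,s}\ge P(b)Z(F_s)\ge P(b)Z(F[R])=Z(G).$$
The right inequality of (3) for the children, followed by Hölder's inequality, yields
$$\begin{aligned}U^{\alpha,s}&\le P(b)\sum_\beta P(\beta)\,Z(F_s|\beta)^{1-\varepsilon}N(F_s|\beta)^\varepsilon\\&\le P(b)\,Z(F_s)^{1-\varepsilon}\,K(F_s,B\setminus X_s)^\varepsilon .\end{aligned}$$
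By Lemma 12 and Theorem 10, the last expression is at most $P(b)Z(F[R])^{1-\varepsilon}$ for some $s$. With (5), we conclude that
$$Z(G)\le U^\alpha\le Z(G)^{1-\varepsilon}N(G)^\varepsilon.$$
This also holds when $G$ is unsatisfiable.

Multiply by $P(\alpha)$, sum over $\alpha$, and apply Hölder's inequality again:
$$Z(F_{t,\sigma})\le U_t(\sigma)\le Z(F_{t,\sigma})^{1-\varepsilon}K(F_{t,\sigma},Q_t)^\varepsilon .$$
Inequality (1) completes the induction.

Each node evaluates at most $3^a2^ak$ sums of the form (4), and Lemma 14 bounds the cost of each. By induction, $U_t(\sigma)$ is an integer multiple of the reciprocal of the product of the denominators of the probabilities on $V_t$. It is at most 1 by (3). Intermediate values are sums of at most $2^n$ products of such numbers over disjoint variable sets. All bit lengths are therefore polynomial. ∎

### 5.3 MARKOV NETWORKS WITH ZEROS

For a nonnegative potential $\psi$, let $\psi_{\min}$ be its smallest *nonzero* entry and $\psi_{\max}$ its largest entry.

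**Corollary 16.** (Binary pairwise networks). *Fix $h$. Consider a Markov network on a $K_h$-minor-free graph, with $n$ binary variables, nonnegative rational unary and pairwise potentials, and partition function $Z_M>0$. Put $\Delta=\sum_\psi\ln(\psi_{\max}/\psi_{\min})$. For every $k\ge2$, we can compute in time $L^{O_h(k)}$ a number $U$ with*
$$0\le\ln U-\ln Z_M\le(n+3\Delta)/k.$$

*Proof.* We use the encoding described by Chou et al. (2018). Give the original variables probability $1/2$, and forbid each zero entry by a clause.

For each entry of value $\omega\psi_{\min}$ with $\omega>1$, add a variable $Y$ with $P(Y)=1/\omega$. Add the clause $\ell\vee Y$ for each of the one or two literals $\ell$ that describe the entry. Summing out $Y$ gives 1 on that entry and $1/\omega$ elsewhere. Hence $Z_M$ is a known multiple of the count $Z$ of this formula.

The new vertices are attached to single vertices or to both ends of an edge. So the primal graph has no $K_{\max(h,4)}$ minor. Each potential has at most three entries with $\omega>1$. Taking a feasible assignment and making every $Y$ true shows that $-\ln Z\le n\ln2+3\Delta$. Now apply Theorem 15. ∎

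### 5.4 MAP INFERENCE

Give each literal a nonnegative rational cost, and let the cost of a set of literals be the sum of its costs. MAP inference corresponds to the costs $-\log P(\ell)$.

**Theorem 17.** (Minimum-cost 2-SAT). *Fix $h$. Given $0<\varepsilon\le1$ and a satisfiable 2-CNF with literal costs whose primal graph has no $K_h$ minor, we can find in time $L^{O_h(1/\varepsilon)}$ a model whose cost is at most $1+\varepsilon$ times the minimum.*

*Proof.* Reduce the formula as in Lemma 3, adding the costs of merged literals. For each variable, subtract the smaller of its two costs from both. These steps remove a nonnegative constant from the cost of every model, so it suffices to treat the result. Every variable now has a literal of cost zero.

For a satisfiable formula $G$, let $C(G)$ be its minimum cost and $D(G)$ the cost of its backbone. For each satisfiable $F_{t,\sigma}$, we store a model of cost at most
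$$(1+\varepsilon)\,C(F_{t,\sigma})-\varepsilon\,D(F_{t,\sigma}).\tag{6}$$
Unsatisfiable states get cost $\infty$. We follow steps 1–3 of Algorithm 1 with $k=\lceil1+2/\varepsilon\rceil$. For each $s$, we then construct a model of $F[R]$ in two steps.

*Relaxation.* Choose $\beta\models F[B\setminus X_s]$ to minimize its own cost plus the costs stored for the states $\tau_c$. The proof of Lemma 14 applies with minimum and sum in place of sum and product. By Lemma 13, $\beta$ and the stored models yield a model $x$ of $F_s=F[R\setminus X_s]$.

*Repair.* Form the 2-CNF $E_s$ over $R$ with a clause $\bar\ell\vee m$ whenever $\ell$ is on $X_s$ and $\ell\Rightarrow m$ in $F[R]$. Find a model $y$ of $E_s$ of at most twice the minimum cost, which is possible in polynomial time for every 2-CNF (Gusfield and Pitt, 1992). Then $\mathrm{cl}(y|_{X_s})\subseteq y$. Overwrite $x$ with this closure. By Lemma 2, the result is a model of $F[R]$.

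To bound its cost, let $x^*$ be an optimal model of $F[R]$. Let $\kappa$ be the cost of $\mathrm{cl}(x^*|_B)$, and $\kappa_s$ the cost of $\mathrm{cl}(x^*|_{X_s})$. The latter closures are disjoint, because the negation of a common member would violate separation. So some $s$ has $\kappa_s\le\kappa/k$. Fix this $s$.

Let $\beta^*=x^*|_{B\setminus X_s}$, and let $S$ be its closure in $F_s$. Every literal of $\mathrm{cl}(x^*|_B)$ lies in $S$ or in $\mathrm{cl}(x^*|_{X_s})$. Hence $\mathrm{cost}(S)\ge\kappa-\kappa_s$. Compare the chosen $\beta$ with $\beta^*$, taking the formulas $G_c$ of Lemma 13 for $\beta^*$. By (6) for the children,
$$\begin{aligned}\mathrm{cost}(x)&\le\mathrm{cost}(\beta^*)+\sum_c\big((1+\varepsilon)C(G_c)-\varepsilon D(G_c)\big)\\&\le(1+\varepsilon)\,\mathrm{cost}(x^*)-\varepsilon\,\mathrm{cost}(S).\end{aligned}$$

Completing $\mathrm{cl}(x^*|_{X_s})$ with literals of cost zero gives a model of $E_s$. So the repair adds at most $2\kappa_s$, and the total cost is at most
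$$(1+\varepsilon)\,\mathrm{cost}(x^*)-\varepsilon\kappa+(2+\varepsilon)\kappa/k\;\le\;(1+\varepsilon)\,\mathrm{cost}(x^*).$$

Adding $b$ gives a model of $G$ of cost at most $(1+\varepsilon)C(G)-\varepsilon D(G)$. We add $\alpha$ and store the cheapest result over all $s$ and $\alpha$. For an optimal $\alpha$, we have $\mathrm{cost}(\alpha)+C(G)=C(F_{t,\sigma})$ and $\mathrm{cost}(\alpha)+D(G)\ge D(F_{t,\sigma})$. This proves (6), and (6) at the root proves the theorem. ∎

## 6 THE EXCLUDED MINOR IS NEEDED

Say that a graph class has *constructible clique minors* if, given $r$, we can produce in time polynomial in $r$ a member of the class together with the branch sets of a $K_r$ minor.

Eight-neighbor grids are an example. Let $r$ disjoint paths run from left to right and reverse their order, exchanging rows along crossing diagonals. Every two paths are adjacent where they are exchanged.

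**Theorem 18.** (Converse). *Let $\mathcal G$ be a subgraph-closed class with constructible clique minors. For W2CNFs with primal graph in $\mathcal G$, it is NP-hard to compute $U$ with $U^{1.36}\le Z\le U$. It is also NP-hard to approximate the minimum cost of a model within a factor $1.36$.*

*Proof.* Take a graph on $r$ vertices with vertex cover number $\nu\ge1$. Construct a member of $\mathcal G$ with a $K_r$ minor, and use its $m$ vertices as variables. Make the variables of each branch set equivalent along a spanning tree. For each edge of the given graph, put a positive clause on an edge between the corresponding branch sets. In a model, the true branch sets form a vertex cover, and every vertex cover arises in this way.

Choose one representative in each branch set. If its positive literal costs 1 and all other literals cost 0, the minimum cost is $\nu$.

For counting, let each representative be true with probability $2^{-M}$, where $M=m^2$, and let the other variables be uniform. A single optimal model gives $Z\ge2^{-M\nu-m}$. A union bound over vertex covers gives $Z\le2^{m-M\nu}$. Thus $-\log_2Z/M=\nu\pm1/m$, and $U$ determines $\nu$ within a factor $1.36+o(1)$.

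Approximating $\nu$ within any constant factor below $10\sqrt5-21>1.3606$ is NP-hard (Dinur and Safra, 2005). ∎

The reduction preserves the approximation factor. A recent preprint (OpenAI, 2026) states that vertex cover is NP-hard to approximate within every constant below 2. That result would replace 1.36 by any such constant.

Table 1 shows how negation moves the boundary of tractability.

**Table 1:** Approximation schemes for minimum-cost 2-SAT. Bold entries are proved here, and also hold for $-\log Z$.

| Primal graph | Monotone (vertex cover) | Arbitrary signs |
|---|---|---|
| Planar | Yes (Baker, 1994) | **Yes** |
| $K_h$-minor-free | Yes (Grohe, 2003) | **Yes** |
| Subgraphs of eight-neighbor grids | Yes, by shifting | **No, unless P = NP** |

## 7 CONCLUSION AND FUTURE WORK

On every graph class that excludes a minor, deterministic upper and lower bounds for non-monotone W2CNFs can be brought within any fixed relative error in the logarithm, in polynomial time. On subgraph-closed classes with constructible clique minors, this is impossible unless P = NP. Implication chains keep the tables small, dissociation bounds the loss from a cut, and Hölder's inequality keeps the losses at different levels from accumulating.

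Our results are worst-case guarantees, and we have not evaluated the algorithm experimentally. The exponent of its running time grows with $1/\varepsilon$, and we do not know whether this is avoidable. Marginal MAP is not covered, because the elimination order of Lemma 14 may interleave maximized and summed variables. Horn formulas with longer clauses also remain open, since their conflicts need not stay within a bounded number of layers.
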